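# Limits of Parallel Support Vector Machines: The Traps of the Cascade SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Cascade SVM of Graf et al. does not always converge to the global optimum of the soft-margin problem with a bias term, contrary to its published guarantee. Six points on a line defeat it. We characterize the wrong solutions at which it stops, which we call traps, and determine how much of the guarantee survives.

Suppose the kernel matrix is nonsingular and the vectors are assigned independently and uniformly to k subsets. Apart from the trivial failure in which no subset contains both classes, the worst-case ratio between the optimal and the final dual objective is Θ(√k) at any fixed confidence level. With probability tending to one as k grows, the convergence test accepts no trap with additive error above (1+o(1))C√(2k ln k), where C is the penalty. This constant is sharp for the test.

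For a linear kernel and a given split, deciding whether the Cascade reaches the optimum is PSPACE-complete, already with two subsets. Feeding back one additional, suitably chosen vector restores convergence.

## 1 Introduction

The Cascade SVM [1] trains separate SVMs on parts of the data, merges their support vectors along a tree, and returns the result to the leaves for another pass. Its main theoretical claim is that this loop ends at the solution of the whole problem. Support vector exchange has since been extended to general networks [2]. The abstract version of the scheme [3] is proved correct under a locality axiom, by which a solution that is optimal for several sets is optimal for their union.

The soft-margin SVM does not satisfy this axiom, because different sets can certify the same solution with different biases. The ingredients of this observation are known. Burges and Crisp [4] showed that the bias can be undetermined when all support vectors are at their upper bound, and Keerthi et al. [5] expressed optimality through violating pairs instead of a single bias. We know of no earlier work showing that the Cascade fails for this reason, or bounding the damage.

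Other work studies how complicated the path of an optimizer can be. SVM regularization paths [6] and Wolfe's nearest-point method [7] can be exponentially long. Predicting the path is PSPACE-hard for certain simplex rules [8][9] and for online gradient descent on a soft-margin SVM [10]. Hardness of an algorithm's final answer is known for equilibrium problems with many solutions [11]. For the Cascade we prove that the final answer is hard, although the problem is convex, its optimal weight vector is unique, and every subproblem is solved exactly.

Section 2 gives the counterexample and the corrected convergence theorem. Section 3 gives matching upper and lower bounds for random splits, and Section 4 proves the hardness result.

## 2 Traps of the Cascade

### 2.1 Notation (2-class, soft margin)

The training set Ω has n feature vectors φᵢ with labels yᵢ = ±1. The dual problem is to maximize

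$$W(\alpha)=\sum_i\alpha_i-\tfrac12\|w\|^2,\quad w=\sum_i\alpha_iy_i\varphi_i,\quad\text{subject to } 0\le\alpha_i\le C,\ \ \sum_i\alpha_iy_i=0. \tag{1}$$

A *solution of* T ⊂ Ω is a maximizer among the feasible α supported on T, and W(T) is its value. The *score* of vector i is mᵢ = yᵢ⟨w, φᵢ⟩. The *mass* of α is μ = Σαᵢ/(2C).

By the KKT conditions, a feasible α supported on T solves T if and only if there are thresholds with θ₊ + θ₋ = 2 such that, for all i ∈ T,

$$\alpha_i>0\Rightarrow m_i\le\theta_{y_i},\qquad \alpha_i<C\Rightarrow m_i\ge\theta_{y_i}. \tag{2}$$

The bias is b = 1 − θ₊. All solutions of T have the same w and admit the same thresholds.

The binary Cascade splits Ω into D₁, …, D_k, where k ≥ 2 is a power of two, and starts from S₀ = ∅. In pass t+1, leaf j solves S_t ∪ D_j. Every node outputs the support of its solution, and every inner node solves the union of its children's outputs. The output of the root is S_{t+1}. The value never decreases along this process, so W(S_t) reaches a final value W_∞.

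A feasible α with support S *passes the test* for a cover D₁, …, D_k of Ω if it solves every S ∪ D_j. Once the value is constant, the root's solution passes the test. Likewise, the final value of any of the more general Cascades in Definition 1 of [1] belongs to an α that passes the test for some cover.

### 2.2 Formal description of the limit

For α ≠ 0, let ℓ_y be the largest score of a support vector of class y. Let h_y(T) be the smallest score of a vector of class y in T with αᵢ < C, or ∞ if there is none. Condition (2) becomes

$$\ell_+\le h_+(T),\qquad \ell_-\le h_-(T),\qquad \ell_++\ell_-\le2,\qquad h_+(T)+h_-(T)\ge2. \tag{3}$$

**Definition 1.** A feasible α ≠ 0 is a *trap* if every αᵢ is 0 or C, ℓ_y ≤ h_y(Ω) for both classes, and δ = 2 − h₊(Ω) − h₋(Ω) is positive. A *violating pair* consists of two vectors outside the support, with opposite labels, whose scores sum to less than 2.

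A trap has integer mass and does not solve Ω.

**Theorem 1:** Let α ≠ 0 be feasible and not a solution of Ω. Then α passes the test if and only if it is a trap and no D_j contains a violating pair. Hence the final value of a Cascade is W(Ω), zero, or the value of a trap. If a trap α has w ≠ 0, then for some λ > 1 the vector λα solves Ω with penalty λC.

Proof: Suppose α passes. The first three inequalities of (3) carry over from the sets S ∪ D_j to their union, so the fourth fails for Ω.

Suppose some αᵢ lay strictly between 0 and C, say in the positive class. Then h₊ would equal ℓ₊ on every S ∪ D_j. The fourth inequality would then fail on the set that attains h₋(Ω), a contradiction. So α is a trap. By (3), a trap solves a set T ⊃ S exactly when T has no violating pair. This proves the equivalence.

For a trap,

$$\|w\|^2=\sum_i\alpha_im_i\le C\mu(\ell_++\ell_-)\le C\mu(2-\delta). \tag{4}$$

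Thus δ ≤ 2, strictly if w ≠ 0. With λ = 2/(2−δ), the vector λα satisfies (2) for penalty λC and thresholds λh_y(Ω). ∎

In the binary Cascade, W_∞ = 0 only if no D_j contains both classes.

**Example.** Take the linear kernel, C = 1, and the following points, labeled by their signs:

$$D_1=\{-0.1,\ 0.1,\ 0.3\},\qquad D_2=\{-0.3,\ -0.2,\ 0.2\}.$$

By (3), the leaves output {±0.1} and {±0.2}, and the root keeps all four points. All these coefficients equal C. At the root w = 0.6, so the support vectors score at most 0.12 and the points ±0.3 score 0.18. This is a trap whose only violating pair is split between the leaves. The Cascade stays at W = 3.82 forever, whereas α ≡ 1 gives W(Ω) = 5.28.

All inequalities in (2) can be taken strict, so each solution is unique and the example survives small perturbations. It also works with the parameters of Table 2 in [1], the kernel exp(−(x−x′)²) and C = 50, after dividing the points by ten. A pair of support vectors ±a then contributes 100·exp(−x²−a²)·sinh(2ax) to the score of ±x, which is within 1% of its contribution before.

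**Theorem 2:** Fix the labels, with at least two vectors per class, and fix a cover D₁, …, D_k. The test certifies optimality for all choices of feature vectors if and only if every pair with opposite labels lies in some D_j. With equal class sizes and sets of size at most n/r, this requires k ≥ r².

Proof: If all pairs are covered, then α = 0 and all traps fail the test, and Theorem 1 applies.

Suppose some pair is uncovered, and rescale so that C = 1. Put that pair at ±0.2 on a line, another pair at ±0.1, and all other vectors at ±20, with signs given by the labels. Unit coefficients on ±0.1 form a trap whose only violating pair is the uncovered one.

Finally, a set of size at most n/r covers at most n²/(4r²) of the n²/4 pairs. ∎

### 2.3 Interpretation of the failure

The example contradicts Theorems 2 and 3 of [1]. The proof of the former transfers the KKT conditions from several sets to their union, although the multiplier of the equality constraint can differ between the sets. Testing with a common bias would reveal the failure, but further passes would still return the same support vectors.

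A trap with w ≠ 0 is, up to scale, an exact solution for a larger penalty than the user requested. Avoiding all traps with a fixed cover costs quadratically many SVMs, by Theorem 2. An adaptive repair in the spirit of [5] is much cheaper: also feed back one positive vector attaining h₊(Ω). At a trap, or at α = 0, the leaf attaining h₋(Ω) can then improve the value, so the Cascade converges to W(Ω). The rest of this paper concerns the algorithm as published.

## 3 Random splits

We now assign each vector independently and uniformly to one of the k leaves. A trap far from the optimum has many violating pairs, and a birthday argument makes it unlikely that all of them are split. Since the trap reached depends on the split, we must control all traps at once.

### 3.1 Upper bounds

**Lemma 1:** Let α be a trap with mass μ.

(a) Every feasible β satisfies W(β) ≤ W(α) + Cδ(μ(β) − μ) − ½‖w(β) − w‖².

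(b) For some v ≥ 1 there are v positive and v negative vectors, all v² of whose pairs are violating, such that W(Ω) − W(α) ≤ Cvδ.

(c) W(α) ≥ Cμδ.

Proof: For arbitrary numbers θ₊ and θ₋, expanding (1) gives

$$W(\beta)-W(\alpha)=\sum_i(\beta_i-\alpha_i)(\theta_{y_i}-m_i)+C(\mu(\beta)-\mu)(2-\theta_+-\theta_-)-\tfrac12\|w(\beta)-w\|^2 .$$

With θ_y = h_y(Ω), no term of the sum is positive. This gives (a).

For (b), sort the scores outside the support in each class as m₁^y ≤ m₂^y ≤ …, and continue both lists with ∞. Let v be the last index with m_v⁺ + m_v⁻ < 2. Choose θ_y ∈ [m_v^y, m_{v+1}^y] with θ₊ + θ₋ = 2. Only the first v vectors of each list can contribute positively to the sum. Together they contribute at most CΣ_{j≤v}(2 − m_j⁺ − m_j⁻) ≤ Cvδ.

For (c), inequality (4) gives W(α) ≥ Cμ(1 + δ/2) ≥ Cμδ. ∎

Write Q(x) = exp(−x²/(k+x)), which is decreasing for x ≥ 0.

**Theorem 3:** Assume that the kernel matrix is nonsingular.

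(i) For ρ > 0, the probability that some trap with W(Ω) ≥ (1+ρ)W(α) passes the test is at most Q(ρ)/(1 − Q(ρ)).

(ii) If x > 0 and x² ≥ k + x, the probability that some trap with W(Ω) − W(α) ≥ 2C(x+1) passes the test is at most (1 + k/x)Q(x).

Proof: We first show that v given positive and v given negative vectors share no leaf with probability at most Q(v). Put u = v/k, and let X count the leaves occupied by the positive vectors. The probability is E(1 − X/k)^v ≤ E e^{−uX}.

Occupancy numbers are negatively associated [12]. Hence the expectation of a product of nonnegative, nonincreasing functions, one for each leaf, is at most the product of their expectations. A leaf is unoccupied with probability at most e^{−u}, so

$$E\,e^{-uX}\le\big(e^{-u}(2-e^{-u})\big)^k .$$

Now ln(2 − e^{−u}) ≤ u/(1+u), since both sides vanish at 0 and their derivatives satisfy 1/(2e^u − 1) ≤ 1/(1+u)². This gives the bound Q(v).

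By Lemma 1(a), applied in both directions, two traps of equal mass have the same w. Nonsingularity therefore leaves at most one trap for each μ = 1, 2, ….

(i) By Lemma 1(b) and (c), such a trap has v ≥ ρμ. The probability is at most Σ_μ Q(ρμ) ≤ Σ_μ Q(ρ)^μ.

(ii) For each trap in question, put g = (W(Ω) − W(α))/(2C) ≥ x+1 and d = δ/2 ∈ (0,1]. Lemma 1(b) gives v ≥ g/d. The function sQ(s) is nonincreasing for s ≥ x, because its logarithmic derivative is at most 1/s − s/(k+s) ≤ 0. So the trap passes with probability at most

$$Q(g/d)\le d\,Q(g)\le\int_g^{g+d}Q(s-1)\,ds .$$

By Lemma 1(a), a trap of smaller mass has g′ ≥ g + d. The intervals [g, g+d) are therefore disjoint. The total probability is at most

$$\int_x^\infty Q(s)\,ds\le\int_x^\infty e^{-sx/(k+x)}\,ds=(1+k/x)\,Q(x).\qquad∎$$

Take x = √(k ln k / 2) in (ii). Except with probability O(1/√(ln k)), every trap that passes is then within C(√(2k ln k) + 2) of the optimum. This bound does not depend on n, the dimension, or the norms of the vectors.

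### 3.2 Matching examples

**Theorem 4:** For every C > 0 there are training sets with nonsingular kernel matrices and the following properties.

(i) Let 1 ≤ v ≤ k−2 be an integer and η > 0. With probability at least (1 − (v+2)/k)^v − η, every leaf contains both classes and the binary Cascade ends with W(Ω) ≥ (v + 1 − η)W_∞.

(ii) Let 0 < c < 1 be fixed. With probability tending to one as k → ∞, some trap with W(Ω) − W(α) ≥ cC√(2k ln k) passes the test.

Proof: By rescaling we take C = 1. We build both examples in the plane. At the end we give each vector a tiny private coordinate, which makes the kernel matrix nonsingular.

(i) Let ε be small and R = 2/ε. Use the following points, labeled by the sign of their first coordinate:

- one copy each of p = (ε, 0) and q = (−ε, 0);
- v copies each of a^± = (±2ε, 4R);
- many copies each of b^± = ±(R, R).

With the stated probability, every leaf contains b⁺ and b⁻, and no a⁺ shares a leaf with p, q or a⁻. Assume this event.

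Unit coefficients on p and q give them score 2ε². The points a^± then score 4ε², and b^± score 4. By (2), a node whose input contains p and q, but not both a⁺ and a⁻, outputs exactly {p, q}.

The table lists the other inputs we need, up to copies. In each of them the two convex hulls are at distance of order R. The bound C is then inactive, and the support vectors are those spanning the closest points of the hulls. They can be read off in units of R as ε → 0, where p = q = (0,0), a^± = (0,4) and b^± = ±(1,1).

| Input | Output |
|---|---|
| b⁺, b⁻, possibly a⁺ | b⁺, b⁻ |
| b⁺, b⁻, a⁻ | all three |
| p, b⁻, possibly b⁺ and a⁻ | the input without b⁺ |
| q, b⁺, possibly b⁻ and a⁻ | the input without b⁻ |

Thus no a⁺ leaves the first layer. By induction, every subtree that does not contain both p and q falls under the table and passes on whichever of them it contains. So p and q meet, and S₁ = {p, q}. No leaf contains both a⁺ and a⁻, so all later passes return {p, q} as well.

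Hence W_∞ ≤ 2. Unit coefficients on p, q and all copies of a^± give W(Ω) ≥ 2(v+1) − O(v²ε²).

The private coordinates do not disturb this argument. In each of the finitely many subproblems, the discarded kinds of points lie strictly beyond the thresholds, and deleting all copies of a retained point strictly lowers W.

(ii) Choose c < c′ < 1, and put v = ⌊c′√(k ln k / 2)⌋ and J = ⌊v/ln k⌋. We specify the signed vectors yᵢφᵢ, using a small ε > 0.

The positive class consists of groups P₁, …, P_J, where P_τ has v − τ members. Let M be its total size. The members of P_τ have signed vector ε times the unit vector in direction (τ, M − v + τ). These directions are distinct.

The negative class also has M members. Of these, M − v have signed vector (0,1). The others, ν₁, …, ν_v, have signed vectors (1 + jε)(1,1) for j = 1, …, v.

Let α^τ be 0 on P_τ ∪ {ν_{τ+1}, …, ν_v} and 1 elsewhere. As ε → 0, its weight vector tends to (τ, M − v + τ). For small ε, the omitted vectors therefore have strictly the largest scores in each class.

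Now shrink all vectors by a common factor, and then add the private coordinates. For a small enough factor, every α^τ is a trap. Comparison with α ≡ 1 shows that its gap is at least 2(v − J) − 1, which exceeds c√(2k ln k) for large k.

The trap α^τ passes if P_τ avoids the leaves of ν₁, …, ν_v. Given those leaves, these J events are independent. Each has probability at least (1 − v/k)^v = k^{−c′²/2−o(1)}. Since J = k^{1/2−o(1)}, one of them occurs with probability tending to one. ∎

Fix a failure probability γ ∈ (0,1), let k → ∞, and disregard the outcome W_∞ = 0. Theorems 3(i) and 4(i) place the best guarantee on W(Ω)/W_∞ between

$$(1-o(1))\sqrt{k\ln(1/\gamma)}\qquad\text{and}\qquad(1+o(1))\sqrt{k\ln(1+1/\gamma)}.$$

Theorem 4(ii) shows that the additive bound is sharp for the convergence test. We do not claim that a run from S₀ = ∅ reaches those particular traps. For such runs, the additive lower bound we prove is Ω(C√k), from part (i).

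## 4 Deciding whether the Cascade succeeds

**Theorem 5:** Consider the binary Cascade with a linear kernel, C = 1, rational data, and an exact solver that resolves ties by any fixed polynomial-time rule. Given a training set and its split, it is PSPACE-complete to decide whether W_∞ = W(Ω). It is PSPACE-hard to decide which label the final classifier gives to a specified point.

Hardness holds for separable data and for every fixed number k ≥ 2 of leaves. For a suitable polynomially large k, the reduction is also correct with probability at least 0.99 under a random split.

The first problem is in PSPACE because the fed-back sets repeat within 2ⁿ passes, after which W is constant. For hardness, fix an always-halting polynomial-space machine and its input. We make each pass execute one step of a simulation. At the end, the Cascade enters a trap if the machine rejects and jumps past all traps if it accepts.

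### 4.1 Inequalities that compute

This subsection adapts the counter-and-memory scheme of Adler, Papadimitriou and Rubinstein [8].

We first simulate the machine by single bit flips in a memory of N bits, consisting of two registers A and A′ and a phase bit. Initially A holds the starting configuration and all other bits are 0.

- In phase 0, stop if A is a halting configuration. Otherwise flip the first bit of A′ that differs from the successor of A.
- In phase 1, flip the first bit of A that differs from A′.

In either phase, flip the phase bit if there is no differing bit. The process stops, so it makes fewer than 2^N flips.

Take variables z₁, …, z_{2N}. Put xᵢ = zᵢ − (i+1), x₀ = 1 and π(i) = min(i−1, N). Each variable has two inequalities,

$$x_i\ge\sigma x_{\pi(i)},\qquad\sigma=\pm1. \tag{5}$$

For a set B of these inequalities, define z(B) by giving z₁, z₂, … in turn the least nonnegative value that B allows.

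Suppose B has one inequality, with sign σᵢ, for each variable in an initial segment, and no others. Inside the segment xᵢ = ±1, so zᵢ > 0. The other inequality of such a variable is violated if xᵢ = −1 and strictly satisfied if xᵢ = 1. Outside the segment zᵢ = 0, and both inequalities are violated because |x_{π(i)}| ≤ i.

We define sets B₀ = ∅, B₁, …, B_{t*}. The first 2N steps insert one inequality per variable, in order. Their signs are σ₁ = −1 and σ₂ = … = σ_N = 1, while σ_{N+1}, …, σ_{2N} encode the initial memory. Then x₁ = … = x_N = −1, which we read as a binary counter at zero.

Suppose the memory process next wants to flip σᵢ.

- If xᵢ = −1, exchange the inequality of variable i for its other one.
- Otherwise do this for the last j ≤ N with x_j = −1. This negates x_j, …, x_{2N}, so it increments the counter and makes xᵢ = −1.

Each increment is followed by a memory flip, so the counter never overflows. The sequence ends when the machine halts.

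Write z^t = z(B_t). Each step inserts an inequality violated at z^t. The inequality it deletes, if any, is strictly satisfied at z^{t+1}. From z^t one can compute B_t and the next step in polynomial time. One can also compute the parity of t, since each step either makes one more variable nonzero or changes exactly one sign.

### 4.2 The training set

We must prevent the Cascade from enforcing a violated inequality too early. We therefore cut each inequality into pieces that keep displacing one another. Delaying a step by repeatedly resetting a gadget is an idea from lower bounds for policy iteration [13][14].

**Rings.** Give each inequality (5) the slack s = (xᵢ − σx_{π(i)})/(100N). Then |s| ≤ 0.1 at every z^t, including z⁰ = 0. Introduce a new variable o and two more slacks: s = −0.6 for the *trap ring*, and s = −0.58 + 0.05o for the *exit ring*.

Each slack gets a ring of L *links*, where L = 6 for the exit ring and L = 4 otherwise. The links are the inequalities

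$$f_l=s+r_l-r_{l+1}+c\,(1-L[l=1])+c'\,(1-L[l=3])\ \ge0,\qquad l=1,\dots,L. \tag{6}$$

Here r₁, …, r_L are private variables with r_{L+1} = r₁, brackets denote indicators, and c, c′ are the ring's control variables. The f_l sum to Ls, and the differences r_l − r_{l+1} can be any numbers with sum zero. So a whole ring can be satisfied by a choice of r exactly when s ≥ 0, while a ring with a missing link always can.

**Controls.** The *target* at time t < t* is the ring of the inequality inserted next. At time t*, the target is the exit ring if the machine accepts and the trap ring otherwise.

A ring is *violated at time t* if s < 0 at z = z^t and o = 0. Violated rings other than the target are *held*. For held rings, (c,c′) is (1,0) at even t and (0,1) at odd t. For all other rings it is (0,0). Put l_t = 1 for even t and l_t = 3 for odd t.

The controls are polynomial-time functions of z^t, whose coordinates are small integers. Hence they are outputs of a polynomial-size network of *gates*

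$$g_j=\max\big(0,\,A_j(z,g_1,\dots,g_{j-1})\big),\qquad j=1,\dots,G,$$

with integer affine functions A_j. Indeed, [z ≥ a] = max(0, z−a+1) − max(0, z−a) for integers, and such gates also express Boolean operations. We identify the control variables with these outputs. Gate j contributes the inequality g_j − A_j ≥ 0, scaled so that its constant term is at most 0.1 in absolute value.

**Vectors.** Add a variable e. Give e and o the scale 1. Give z₁, …, z_{2N}, g₁, …, g_G the scales ε, ε², … in this order, and give all r variables the next power of ε. The coordinates of w are the variables multiplied by their scales. Every linear form in the variables is then the score of a vector with whichever label we choose.

For each link or gate inequality f ≥ 0, include a vector with score e + f, where the constant term of f is multiplied by e. Even links are negative examples. Odd links and gates are positive. Also include two *anchors*, one per class, with score e. Every score has a positive coefficient of e, so the data are separable.

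**Splits.** Links occur once, while gates and anchors occur in several copies. A split is *good* if every leaf has both anchors and all gates, and no leaf has two links of opposite labels from the same ring.

With k copies, a good split exists for every k ≥ 2: put odd links in D₁ and even links in D₂. For a random split, take k ≥ 2000(4N+2) and k⌈ln(200k(G+2))⌉ copies. By the union bound, each of the two requirements fails with probability at most 0.005. From now on the split is good.

### 4.3 Solving the subproblems

Call T *regular* if it contains both anchors but neither the whole trap ring nor the whole exit ring. Its *greedy point* ξ(T) is defined as follows:

- o = 0;
- z = z(B), where B consists of the inequalities whose rings are whole in T;
- g_j = max(0, A_j) if gate j occurs in T, and g_j = 0 otherwise;
- r is the vector of least norm satisfying the links in T.

**Lemma 2:** One can choose ε = 2^{−poly(N,G)} so that the following holds for every regular T and the support S of any solution of T. The set S is regular, ξ(S) = ξ(T), and S contains no link or gate whose inequality is strict at ξ(T).

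Proof: Let ‖ξ‖_ε denote the scaled norm of the variables other than e. Let ξ_ε(T) minimize ½‖ξ‖²_ε subject to the inequalities of T. We call this the reduced problem.

*Step 1: ξ_ε(T) → ξ(T) as ε → 0.* We treat o, the z's and the g's in order. Suppose the variables before a given one converge. Completing their values by the greedy rule gives a bounded feasible point. Comparing costs shows that the square of the given variable exceeds the square of its value in this completion by at most O(ε²). Both values obey the same lower bounds, so they differ by o(1). Finally, r is the least-norm solution of a linear system with a fixed matrix, and this depends continuously on a feasible right-hand side.

*Step 2: polynomially many bits suffice.* The point ξ_ε(T) solves the KKT equations of some linearly independent set I of tight inequalities. For each such I, consider the resulting point, its multipliers, and the values of all inequalities there. By Cramer's rule, these are rational functions of ε of polynomial degree and coefficient length. So are the coordinate differences between the points of two sets I.

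By Cauchy's root bound there is ε₀ = 2^{−poly(N,G)} such that each of these functions vanishes identically or keeps a strict sign on (0, ε₀]. One set I therefore serves T on the whole interval. With Step 1, this has two consequences for ε ≤ ε₀:

- An inequality strict at ξ(T) is strict at ξ_ε(T).
- If ξ_ε(S) = ξ_ε(T) for one such ε, then ξ(S) = ξ(T).

*Step 3: the SVM solves the reduced problem.* Choosing the variables in order gives a point ξ° of polynomial bit length with o = 0 and fᵢ(ξ°) ≥ 1 for all inequalities of T. Any multipliers αᵢ of the reduced problem satisfy

$$\sum_i\alpha_i\le\sum_i\alpha_if_i(\xi^\circ)=\langle\xi_\varepsilon,\ \xi^\circ-\xi_\varepsilon\rangle_\varepsilon\le\tfrac14\|\xi^\circ\|_\varepsilon^2<0.01$$

for a suitable ε = 2^{−poly(N,G)}. Use these multipliers as SVM coefficients. The equations e = 1 and Σαᵢyᵢ = 0 then determine the total coefficient of each anchor, and both totals lie in (0.4, 0.6). Condition (2) holds with θ₊ = θ₋ = 1.

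Every other solution of T has the same w and thresholds. Its link and gate coefficients are therefore again multipliers of the reduced problem, and the same estimate makes both anchors support vectors. So S is regular and has the same w as T. Step 2 finishes the proof. ∎

### 4.4 Merging subsets

**Lemma 3:** For 0 ≤ t ≤ t*, the set S_t contains the rings of B_t. Of each ring violated at time t, it contains at most the link l_{t−1}. In pass t+1, some node receives the whole target ring, and no link of a held ring other than l_t leaves the first layer.

Proof: The claims about S_t hold for S₀ = ∅. We assume them for t and follow pass t+1.

*Leaves.* Let T = S_t ∪ D_j, and consider a violated ring. If D_j has none of its even links, neither has T. Otherwise D_j has none of its odd links, and T has at most the odd link l_{t−1}. So no violated ring is whole. Hence T is regular, and ξ(T) has z = z^t and the intended gate values.

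A ring with s > 0 has c = c′ = 0 and r = 0. All its links are strict, so Lemma 2 discards them.

In a held ring at r = 0, link l_t is violated and all other links have value s + 1 > 0. If l_t is absent, then r = 0. If l_t is present, it came from D_j, so T has no even link of this ring. Satisfying l_t changes only the two r variables that occur in it, and no other odd link involves them. In both cases, at most l_t is passed on.

Above the leaves there are thus only anchors, gates, the rings of B_t, links of the target, and the links l_t of held rings.

*Before the target is assembled.* Call a node *early* if the target is not whole in its input, nor in the input of any node below it. All leaves are early. We claim that at an early node the greedy point has z = z^t and the intended gate values. We also claim that its output contains the rings of B_t and every target link in its input.

At an inner early node, the input is regular and its whole rings are those of B_t, by induction. Every gate of positive value is present, because each child's output has the same greedy point as that child's input. Gates of value zero are correct whether present or not. This proves the first claim.

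Now let any early node have input T and output S, so that ξ(S) = ξ(T). Each ring of B_t lies in S, since otherwise its variable could not take its positive value in z^t.

The target has c = c′ = 0 and s < 0. Its least-norm vector r is a nonnegative combination of the r-gradients of its links in S. By (6), the r-gradients of distinct links have nonpositive inner products. So a target link outside S has value at most s < 0 at ξ(S) = ξ(T), and cannot belong to T. This proves the second claim.

Every target link starts in some leaf, and early nodes lose none. Hence the root is not early, and some node receives the whole target.

*After the target is assembled.* Let t < t*. We show by induction up the tree that a node that is not early receives and outputs the rings of B_{t+1}. If both its children are early, it receives the rings of B_t and the whole target. Otherwise it receives the rings of B_{t+1} from a child.

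The only other ring that can be whole is that of the deleted inequality, which is strictly satisfied at z^{t+1}. So the greedy point has z = z^{t+1}, and Lemma 2 forces the rings of B_{t+1} into the output.

Finally, a ring violated at time t+1 is neither a ring of B_t nor the target at time t. Hence S_{t+1} contains at most its link l_t. ∎

### 4.5 The last pass

Proof of Theorem 5: Let α° have coefficient 1 on the four links of the trap ring and 0 elsewhere. Their scores sum to the form 1.6e, so w has e = 1.6 and all other coordinates zero. The scores are 0.64 on the trap ring, 0.672 on the exit ring, and at least 1.44 elsewhere.

Thus α° is a trap of mass 2 and value 2.72. Its violating pairs are the pairs of exit links with opposite labels. Consider a set containing the trap ring and no such pair. The thresholds 0.65 and 1.35, in the appropriate order, make (2) strict, so α° is its only solution.

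*The machine rejects.* By Lemma 3, an inner node receives the whole trap ring in pass t*+1, and at most one exit link leaves the first layer. That node and all its ancestors return α°. Since the split is good, every later pass does too. Hence W_∞ = 2.72 < W(Ω).

*The machine accepts.* Some node receives the whole exit ring. Unit coefficients on it give the value 6 − 18(0.42² + 0.05²) > 2.77, so W_∞ > 2.72. We show that no trap has such a large value.

Let κ = 0.328/0.1789 ≈ 1.83. Give the trap links coefficient 1 and the exit links coefficient κ/6. Then e = 1.6 + 0.42κ ≈ 2.37 and o = 0.05κ, with all other coordinates zero. The exit links score exactly 1, the trap links less than 1, and all other vectors more than 2. By (2) this solves Ω, and its mass is 2 + κ/2 < 3.

By Lemma 1(a), every trap has smaller mass than this solution, hence mass at most 2. Applying Lemma 1(a) to α° then shows that every trap has value at most 2.72. Theorem 1 gives W_∞ = W(Ω).

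*Labels.* Take the test point with coordinate −1 along e, 100 along o, and 0 elsewhere. Its inner product with the final w is −1.6 after rejection and exceeds 6 after acceptance. In both cases all support vectors have positive scores, so both thresholds are positive and |b| < 1. The label of this point is therefore the machine's answer. ∎

The reduction uses exact arithmetic and feature scales of exponential range, written with polynomially many bits. It is a worst-case result and is consistent with the fast convergence measured in [1].
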